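# The Number of Thresholds Needed for Energy-Aware Epidemic Routing in DTNs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Energy-aware epidemic routing in Delay Tolerant Networks (DTNs) gives each battery level its own forwarding threshold and carries these thresholds in the message header. We determine how far this list can be shortened in the worst case. We use the mean-field model of Eshghi, Khouzani, Sarkar, Shroff and Venkatesh with a fixed deadline. A transmission costs $s$ energy units, a reception costs $r$ units with $1\le r\le s$, and the message is seeded uniformly at a fraction $\Upsilon$ of the nodes able to relay it. For convex energy penalties, we prove that the number $k$ of distinct forwarding rules has a sharp transition at $s\log_2\ln(1/\Upsilon)$. If $k$ exceeds this value by an amount tending to infinity, $k$ rules attain a fraction $1-o(1)$ of the optimal throughput at the same energy cost, for every battery capacity and energy distribution. If $k$ falls short by such an amount, there are instances in which $k$ arbitrary time-varying rules attain only a fraction $o(1)$. Without convexity, $\Omega(\ln(1/\Upsilon)/\ln\ln(1/\Upsilon))$ rules can be necessary.

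**Index Terms**—DTN, Energy-Based Epidemic Routing, Threshold-Based Forwarding, Battery Quantization, Lower Bounds.

## I. Introduction

In a Delay Tolerant Network, a message reaches its destination by being copied between mobile nodes that happen to meet. More copies make timely delivery more likely, but each one drains two batteries. A node can protect a weak battery by forwarding more cautiously as its charge falls. To do so, it must measure its charge and be told what to do at each reading. It is therefore natural to ask how many readings have to be told apart.

Epidemic routing [2] ignores the battery altogether. Altman *et al.* [3] and Singh *et al.* [4] optimize forwarding against overall energy consumption. Basilico *et al.* [5] approximate optimal two-hop policies for a given set of node classes, with one threshold per class. Eshghi *et al.* [1] let forwarding depend on the sender's residual energy. For batteries of capacity $B$, their protocol places $B-s+1$ threshold times in the header, and they compare it numerically with rules that treat all levels alike. For a single energy-harvesting device, Biason and Zorzi [6] observe numerically that two battery readings are nearly as good as exact knowledge. For the routing model of [1], we know of no earlier worst-case bound between the extremes of one rule and one rule per level.

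We start from that model, with a fixed deadline, a nonzero reception cost, and a uniformly seeded fraction $\Upsilon$ of nodes (§II). A *$k$-class* policy uses at most $k$ distinct forwarding rules across the battery levels. We compare such policies with unrestricted ones at equal energy cost.

Our first result is that few classes suffice for every convex penalty (§III, Theorem 1). With $s\log_2\ln(1/\Upsilon)+O_\varepsilon(1)$ classes, one retains a fraction $1-\varepsilon$ of the optimal throughput, however large $B$ is. At all but the $s$ lowest transmitting levels, the rules are thresholds.

Our second result is a matching lower bound (Theorem 2). For suitable strictly convex penalties, every $k$-class policy loses a factor $\Omega(\Upsilon^{-\alpha2^{-k/s}})$, where $\alpha>0$ depends only on $s$. This holds for arbitrary groupings of the levels and arbitrary time-varying forwarding probabilities. Together, the two results fix the required number of classes up to an additive constant, for a fixed accuracy.

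Finally, we show that convexity is what makes so short a header possible. Without it, the number of classes needed can be almost linear in $\ln(1/\Upsilon)$ (Theorem 3).

Two ingredients are borrowed. Our ordering lemma adapts the switching-function method of [1]. The effect of limiting the number of transmissions per node is familiar from bounded-degree broadcasting [7], where the loss in growth rate decays exponentially in the limit. We measure this effect with the reproductive values of branching process theory [8].

## II. System Model

### A. System Dynamics

Batteries hold at most $B$ units. A transmission costs the sender $s$ units and the receiver $r$ units, where $1\le r\le s$ are fixed integers. Let $I_i(t)$ and $S_i(t)$ be the fractions of nodes with $i$ units that do and do not hold the message (*infectives* and *susceptibles*). Contacts occur at rate $\beta$. An infective at level $i\ge s$ that meets a susceptible with at least $r$ units forwards with probability $u_i(t)\in[0,1]$.

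We allow measurable controls. Approximating them by step functions, as admitted in [1], changes the objectives below arbitrarily little.

Put $x=\sum_{j\ge r}S_j$ and $q_i=S_{i+r}(0)/x(0)$ for $0\le i\le B-r$. All susceptible levels $j\ge r$ are depleted at the same relative rate, so $q$ is at all times the distribution of the level of a newly infected node. With $v_i=u_iI_i$ and $F=\sum_{i=s}^Bv_i$, the dynamics of [1] read

$$\dot x=-\beta xF,\qquad \dot I_i=\beta x\,(q_iF-v_i+v_{i+s}).\tag{1}$$

Quantities with indices outside their range are zero. In particular, $v_i=0$ for $i<s$.

We seed the message as in [1, §IV-D]. At time $0$, a fraction $\Upsilon\in(0,1/2)$ of the nodes at each level $j\ge s+r$ receive it. We assume that such nodes exist, so $\bar q:=\sum_{i\ge s}q_i>0$. Then $I_i(0)=\nu q_i$ for $i\ge s$, where $\nu=\Upsilon x(0)/(1-\Upsilon)$.

Infectives below level $s$ can neither relay nor deliver, so for bookkeeping we set $I_i(0)=\nu q_i$ for them too. The total infective mass $m=\sum_iI_i=\nu+x(0)-x$ then satisfies

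$$\nu\le m<\nu/\Upsilon.\tag{2}$$

The system is linear on the clock $\theta(t)=\int_0^t\beta x$. Primes denote derivatives in $\theta$. Let $y_i$ be the cumulative mass of transmissions from level $i$, and let $W_i=q_im+y_{i+s}$ be the mass that has ever entered level $i$. Then

$$m'=F,\qquad y_i'=v_i,\qquad I_i=W_i-y_i.$$

The following lemma says that few nodes in a growing population have transmitted many times.

**Lemma 1.** *Let $f>0$ and $\pi_i(f)=\sum_{n\ge0}q_{i+ns}(1+f)^{-n}$. If $F\ge fm$ almost everywhere on $[0,\tau]$, then on that interval $I_i\le W_i\le\pi_i(f)m$ and $y_i\le\pi_i(f)m/(1+f)$.*

*Proof.* We have $m(\theta-a)\le e^{-fa}m(\theta)$ and $y_i'\le W_i-y_i$. If $W_i\le\pi_i(f)m$, then

$$y_i(\theta)\le\int_0^\theta e^{-a}W_i(\theta-a)\,da\le\frac{\pi_i(f)m(\theta)}{1+f}.$$

Since $W_{i-s}=q_{i-s}m+y_i$, downward induction on $i$ completes the proof. ∎

### B. Throughput, Energy Cost and Classes

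Let $A=\sum_{i\ge s}I_i\le\bar qm$. For a deadline $T$, the *throughput* of a control is

$$E(\mathbf u)=\int_0^TA\,dt.$$

The probability of delivery is $1-e^{-\beta_0E(\mathbf u)}$, where $\beta_0$ is the rate of contact with the destination [1].

A *penalty* is a strictly decreasing sequence $a_0>\dots>a_B$. It is *convex* if $a_{i-1}-a_i$ is nonincreasing in $i$. The *energy cost* $J(\mathbf u)$ is the increase of $\sum_{i=0}^Ba_i(S_i+I_i)$ over $[0,T]$. Charging each reception to its sender gives

$$J(\mathbf u)=\sum_{i=s}^Bc_iy_i\big|_{t=T},\qquad c_i=a_{i-s}-a_i+b,\qquad b=\sum_jq_j(a_j-a_{j+r}).$$

The fixed terminal time problem of [1] minimizes $J$ subject to a lower bound on $E$. We study the same trade-off by comparing throughputs at equal cost.

An *instance* consists of $B$, the initial energies, the penalty, $\beta$, $T$ and $\Upsilon$. A control is *$k$-class* if at most $k$ distinct functions occur among $u_s,\dots,u_B$. A function $u_i$ is a *threshold rule* if it equals $1$ before some time $t_i$ and $0$ afterwards. The "Static Across Energy Levels" heuristics of [1] are 1-class controls.

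Throughout, $C$, $\alpha$ and the constants in $O(\cdot)$ depend only on $s$.

## III. Forwarding with Few Thresholds

We state the results in §III-A and prove them in §III-B and §III-C.

### A. The Number of Classes

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, with $\ln C_\varepsilon=O(\varepsilon^{-1}\ln(2/\varepsilon))$, such that the following holds. In every instance with a convex penalty, for every $k\ge1$ and every control $\mathbf u$, there is a $k$-class control $\tilde{\mathbf u}$ with*

$$J(\tilde{\mathbf u})\le J(\mathbf u),\qquad E(\tilde{\mathbf u})\ge(1-\varepsilon)\,\Upsilon^{C_\varepsilon2^{-k/s}}E(\mathbf u).$$

*For $i\ge2s$, the functions $\tilde u_i$ are threshold rules whose thresholds are nondecreasing in $i$.*

**Theorem 2.** *There are $C,\alpha>0$ such that the following holds for all $k\ge1$, $B\ge k+5s$ and $\Upsilon\in(0,1/2)$. There is an instance with a strictly convex penalty, and a control $\mathbf u^*$ made of threshold rules, such that for every $\rho\ge1$, every $k$-class control $\mathbf u$ with $J(\mathbf u)\le\rho J(\mathbf u^*)$ satisfies*

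$$E(\mathbf u)\le C\rho\,\Upsilon^{\alpha2^{-k/s}}E(\mathbf u^*).$$

To combine the two, define the worst-case ratio

$$\mathcal R_k(\Upsilon)=\inf\ \sup\big\{E(\tilde{\mathbf u})/E(\mathbf u):\ \tilde{\mathbf u}\text{ is }k\text{-class},\ J(\tilde{\mathbf u})\le J(\mathbf u)\big\}.$$

The infimum is over all instances with a convex penalty and seed fraction $\Upsilon$, and all controls $\mathbf u$.

**Corollary 1.** *Let $k=k(\Upsilon)\ge1$ and $\Upsilon\to0$. Then*

$$\mathcal R_k(\Upsilon)\to\begin{cases}1&\text{if }k-s\log_2\ln(1/\Upsilon)\to+\infty,\\[2pt]0&\text{if }k-s\log_2\ln(1/\Upsilon)\to-\infty.\end{cases}$$

Indeed, $2^{-k/s}\ln(1/\Upsilon)$ tends to $0$ in the first case and to $\infty$ in the second.

The location of the transition has a simple explanation. Under flooding, the nodes making their $n$th transmission supply a share of about $2^{-n}$ of the growth, and growth lasts about $\ln(1/\Upsilon)$ contact times. Thus about $\log_2\ln(1/\Upsilon)$ transmissions per node matter, and each spans $s$ levels. Further levels could matter if many nodes started there. For a convex penalty, however, those nodes would also be expensive receivers, and every sender would pay for them through $b$.

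Theorem 2 also bounds the energy cost in the original problem of [1]. Fix a mandated delivery probability, and choose $\beta_0$ so that $\mathbf u^*$ meets it exactly. Once $C^{-1}\Upsilon^{-\alpha2^{-k/s}}$ exceeds $1$, every feasible $k$-class control costs at least this factor times the optimum. Taking $B=k+5s$ shows that dropping just $4s+1$ of the $B-s+1$ thresholds can cost a power of $1/\Upsilon$.

Without convexity, far more classes can be needed.

**Theorem 3.** *There are $C,\alpha>0$ such that the following holds for all $k\ge1$, $B\ge6ks$ and $\Upsilon\in(0,1/2)$. There is an instance, with a penalty that need not be convex, and a control $\mathbf u^*$ made of threshold rules, such that for every $\rho\ge1$, every $k$-class control $\mathbf u$ with $J(\mathbf u)\le\rho J(\mathbf u^*)$ satisfies*

$$E(\mathbf u)\le C\rho k^2\,\Upsilon^{\alpha/k}E(\mathbf u^*).$$

For fixed $\rho$, this ratio tends to $0$ whenever $k\le\frac\alpha3\ln(1/\Upsilon)/\ln\ln(1/\Upsilon)$.

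### B. Proof of Theorem 1

Given *prices* $d_s\ge\dots\ge d_B>0$, call a control *ordered for $d$* if there are times $t_s\le\dots\le t_B$ in $[0,T]$ such that:

- $t_i=t_j$ whenever $d_i=d_j$;
- $u_i=0$ after $t_i$, for every $i$;
- $u_i=1$ before $t_i$, for every $i\ge2s$.

If $d$ takes $n$ distinct values, such a control is $(n+s)$-class. We prove the following in Appendix A.

**Lemma 2.** *For all such prices $d$ and every control, there is a control ordered for $d$ with no smaller throughput and no larger value of $\sum_id_iy_i|_{t=T}$.*

Lemma 2 claims less than [1, Theorems 2 and 3] about the levels $s\le i<2s$, and we do not rely on those theorems. At these levels, a transmission leaves the sender unable to deliver. This adds a term to the derivative of the switching function that is absent from the proof of [1, Theorem 2].

For a convex penalty, $c_i$ is nonincreasing in $i$. By Lemma 2, we may assume that $\mathbf u$ is ordered for $c$. Put $\theta_i=\theta(t_i)$. We will round the costs up to prices with few values, pay for the rounding by pruning $\mathbf u$, and apply Lemma 2 again.

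**Step 1: Grouping the levels.** Partition the levels $s,\dots,B$ by the value of $\lceil\log_4(c_i/b)\rceil\ge1$. Number the nonempty groups $1,\dots,G$ from the top level downwards. Let $g(i)$ be the group of level $i$, and put $g(i)=G+1$ for $i<s$. Then

$$c_i>4^{g(i)-1}b\quad(i\ge s),\qquad g(B)=1,\qquad g(i-1)\le g(i)+1.$$

Let $Q_j=\sum_{l\le j}q_l$. For $j+s\le B$, convexity and $r\ge1$ give

$$b\ge Q_j(a_j-a_{j+r})\ge Q_j(a_j-a_{j+s})/s.$$

Hence $Q_jc_{j+s}\le(s+1)b$, and so $Q_j\le(s+1)4^{1+s-g(j)}$. The last bound is trivial if $j+s>B$, since then $g(j)\le s$. Applying it at the top level of each group yields

$$\sum_lq_l2^{g(l)}\le C_0:=(s+1)4^{s+1}.$$

A node starting at level $l$ needs at least $(g-g(l))/s$ transmissions to reach a group numbered $g$ or higher. Therefore, for $f\in[1/2,1]$,

$$\sum_{i:\,g(i)\ge g}\pi_i(f)\le\sum_lq_l\cdot3(1+f)^{-(g-g(l))/s}\le3C_0(1+f)^{-g/s}.\tag{3}$$

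**Step 2: Growth while expensive levels are active.** Let $\tau_g$ be the largest $\theta_i$ in group $g$, with $\tau_g=0$ for $g>G$. Choose $g_0>s$ such that $12C_02^{-g/s}<1/g$ for all $g\ge g_0$.

**Lemma 3.** *For $g\ge g_0$, on $[0,\tau_g)$ we have $F\ge(1-1/g)m$ and $\sum_{g(i)\ge g}I_i\le6C_02^{-g/s}m$.*

*Proof.* We may assume $g\le G$. The groups numbered at most $g-s$ contain only levels $i\ge2s$, and these have $u_i=1$ on $[0,\tau_g)$. So $F\ge m-V$ there, where $V=\sum_{g(i)>g-s}I_i$.

Take $f=1-1/g$. Bernoulli's inequality gives $(1+f)^{-n/s}\le2\cdot2^{-n/s}$ for $0\le n\le g$. At $\theta=0$, and for as long as $V\le m/g$ has held, Lemma 1 and (3) give

$$V\le12C_02^{-g/s}m<m/g.$$

By continuity, this persists on $[0,\tau_g)$. The second claim follows from Lemma 1 and (3) with the same $f$. ∎

**Step 3: Rounding the costs.** Put $\eta=\varepsilon/2$. Let $\ell_0\ge g_0$ and $R\ge1$ be the least integers with

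$$27C_0(2/3)^{\ell_0/s}\le\eta,\qquad4^{-1/R}\ge1-\eta.$$

Set

$$k_0=R(\ell_0+s)+s+1,\qquad\ell=k-k_0,\qquad C_\varepsilon=36C_02^{(k_0+\ell_0)/s}.$$

Since $R=O(1/\varepsilon)$ and $\ell_0=O(\ln(2/\varepsilon))$, the constant $C_\varepsilon$ has the stated size.

If $\ell<\ell_0$, then $C_\varepsilon2^{-k/s}\ge1$. The zero control then suffices, because its throughput is $T\bar q\nu\ge\Upsilon E(\mathbf u)$ by (2). So assume $\ell\ge\ell_0$, and assign prices as follows.

- Group $g\le\ell$ is *fine* if $g\le\ell_0$ or it contains a level below $2s$. Round its costs up to the nearest $b4^{n/R}$ with $n\in\mathbb Z$.
- Every other group $g\le\ell$ is *coarse*. Round its costs up to the nearest $b4^n$ with $n\in\mathbb Z$.
- Give every level in a group $g>\ell$ the price $4c_s$.

The prices $d_i$ are nonincreasing and satisfy $d_i\ge c_i$. There are at most $\ell_0+s$ fine groups, so $d$ takes at most $R(\ell_0+s)+\ell+1=k-s$ values.

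By Lemma 2, it now suffices to construct any control $\hat{\mathbf u}$ that has the required throughput and satisfies $\sum_id_i\hat y_i\le J(\mathbf u)$.

**Step 4: Pruning.** Define earlier stopping times, again nondecreasing in $i$:

$$\hat\theta_i=\begin{cases}\theta_i,&g(i)\le\ell_0,\\(\theta_i-3)^+,&\ell_0<g(i)\le\ell,\\0,&g(i)>\ell.\end{cases}$$

Let $Z=\sum_iv_i\mathbf 1\{\theta>\hat\theta_i\}$ be the rate of the transmissions that this removes. It vanishes after $\tau:=\tau_{\ell_0+1}$.

On $[0,\tau)$ we have $F\ge m/2$ by Lemma 3, so $\tau\le2\ln(1/\Upsilon)$ by (2). Bound the middle groups by Lemma 1 and (3) with $f=1/2$, and the groups beyond $\ell$ by Lemma 3. This gives

$$\int\frac Zm\,d\theta\le9C_0(2/3)^{\ell_0/s}+12C_02^{-\ell/s}\ln(1/\Upsilon).\tag{4}$$

On $[0,\tau)$ we also have, for $i\ge s$,

$$(I_i-q_im/3)'\ge\tfrac23q_iF-I_i\ge-(I_i-q_im/3).$$

Hence, on this interval,

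$$I_i\ge q_im/3,\qquad A\ge\bar qm/3.\tag{5}$$

Now put

$$\psi(\theta)=(1-\eta)\exp\Big(-3\int_0^\theta\frac Zm\Big),\qquad\hat v_i=\psi\,v_i\mathbf 1\{\theta\le\hat\theta_i\}.$$

Then $\hat F:=\sum_i\hat v_i=\psi(F-Z)$. Define $\hat I_i$ by $\hat I_i'=q_i\hat F-\hat v_i+\hat v_{i+s}$, with the original initial values, and define $\hat m$, $\hat A$ and $\hat y_i$ accordingly.

For $i\ge s$ and $\theta<\hat\theta_i$, level $i+s$ has not been stopped early either. So by (5),

$$(\hat I_i-\psi I_i)'=\psi Z\,(3I_i/m-q_i)\ge0.$$

Thus $\hat I_i\ge\psi I_i\ge\hat v_i$ up to $\hat\theta_i$. Afterwards, $\hat v_i=0$ and $\hat I_i$ is nondecreasing. Similarly, $A'=\bar qF-\sum_{i<2s}v_i$ gives

$$(\hat A-\psi A)'\ge\psi Z\,(3A/m-\bar q)\ge0,$$

so $\hat A\ge\psi A$ throughout.

These flows come from an admissible control. Since $\hat m\le m$, the mass $\hat x=x(0)+\nu-\hat m$ is at least $x$. Evaluate all functions at $\theta(t)$, the clock of $\mathbf u$, and set

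$$\hat u_i=\frac x{\hat x}\cdot\frac{\hat v_i}{\hat I_i}\in[0,1],$$

with $\hat u_i=0$ where $\hat I_i=0$. Then $(\hat x,\hat I)$ solves (1) under $\hat{\mathbf u}$. By (4),

$$E(\hat{\mathbf u})\ge(1-\eta)e^{-\eta}\,\Upsilon^{36C_02^{-\ell/s}}E(\mathbf u)\ge(1-\varepsilon)\Upsilon^{C_\varepsilon2^{-k/s}}E(\mathbf u).$$

It remains to check the cost. Levels beyond group $\ell$ do not transmit. At a fine level, $d_i\hat y_i\le(1-\eta)d_iy_i\le c_iy_i$.

Let $i$ be a coarse level. Every level $j\ge i$ forwards with probability one on $[0,\theta_i)$. Extending all functions by zero to negative times, we therefore have

$$y_j(\theta)=\int_0^\infty e^{-a}W_j(\theta-a)\,da\qquad(\theta\le\theta_i).$$

Since $\theta_i\le\tau$, the inequality $X(\theta-3)\le e^{-3/2}X(\theta)$ holds for $X=m$ and all $\theta\le\theta_i$. By downward induction, it passes to each $W_j$ and $y_j$ with $j\ge i$. Hence the total $\hat y_i$ is at most $e^{-3/2}y_i(\theta_i)$, and $d_i\hat y_i\le4e^{-3/2}c_iy_i\le c_iy_i$. Summing over the levels completes the proof. ∎

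### C. Proofs of Theorems 2 and 3

Both theorems follow from one construction. Fix integers $M,K\ge1$, and put

$$D_0=2M,\qquad D_1=2M+K,\qquad w_j=2^{-\lceil j/M\rceil}/M\quad(j\ge1).$$

Note that $\sum_jw_j=1$ and $\sum_j\lceil j/M\rceil w_j=2$. Define $\Lambda$ and $L_D$, for $D_0\le D\le D_1$, by

$$L_D=\Lambda2^{\lceil D/M\rceil},\qquad\sum_{D=D_0}^{D_1}L_D=\ln\frac1{2\Upsilon}.\tag{6}$$

Assume for now that $\Lambda\ge1$, so that $L_D\ge4$. Set

$$X_{D_1+1}=\Upsilon,\qquad X_D=e^{L_D}X_{D+1},\qquad\gamma_D=w_D/X_D\quad(D_0\le D\le D_1+1).$$

Then $X_{D_0}=1/2$, and $\gamma_D$ increases with $D$.

We designate distinct levels $i(1),\dots,i(D_1+M)\ge s$, called *slots*, with $i(j+M)=i(j)-s$. They form $M$ chains, and a transmission moves its sender one slot along its chain. In this subsection, $I_j$, $u_j$, $y_j$ and $c_j$ refer to level $i(j)$.

We take $\beta=1$. Initially, equal fractions of the nodes have the energies $i(1)+r,\dots,i(M)+r$. Thus new infectives enter each of the first $M$ slots with probability $1/M$, and $\nu=\Upsilon$, $x=1-m$. We require two properties of the penalty.

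- **(H1)** $c_j\le2s\gamma_{\max(j,D_0)}$ for $j\le D_1$.
- **(H2)** For every control $\mathbf u$ and $D_0\le D\le D_1$, the mass of transmissions from levels other than the slots $1,\dots,D$ is at most $2J(\mathbf u)/\gamma_{D+1}$.

**Lemma 4.** *Under these assumptions there are a deadline $T$ and a control $\mathbf u^*$ made of threshold rules with the following property. Let $J(\mathbf u)\le\rho J(\mathbf u^*)$ with $\rho\ge1$. Let $\mathcal D\subseteq\{D_0+1,\dots,D_1\}$ have at most $M$ elements, and suppose that for each $D\in\mathcal D$, the function $u_{D+1}$ equals $u_j$ for some $j\le D$. Then*

$$E(\mathbf u)\le C\rho M^2\exp\Big(-\frac{\Lambda|\mathcal D|}{432M}\Big)E(\mathbf u^*).$$

*Proof.* We first find a potential for each set of active slots. We then time $\mathbf u^*$, time $\mathbf u$, and show that each shared rule delays $\mathbf u$.

**Step 1: Potentials.** For $D_0\le D\le D_1$ and $j\le D$, let $n_j^D=\lfloor(D-j)/M\rfloor+1$. This is the number of slots $j,j+M,\dots$ that are at most $D$. Let $f_D$ be the positive root of

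$$f=1-\frac1M\sum_{j=1}^M(1+f)^{-n_j^D}.$$

The right side is strictly concave and vanishes at $0$. It is at least $5/9$ at $f=1/2$ and is below $1$ at $f=1$. So the root is unique, lies in $(1/2,1)$, and is nondecreasing in $D$. Moreover,

$$\kappa_D:=1/f_D-1\le\min\{1,\ 2(2/3)^{\lfloor D/M\rfloor}\}.\tag{7}$$

Give slot $j\le D$ the value $U_j^D=1-(1+f_D)^{-n_j^D}\in[1/3,1)$, and give all other levels the value $0$. Put

$$\Psi_D=\sum_{j\le D}U_j^DI_j.$$

A new infective has mean value $f_D$. A transmission from a slot $j\le D$ therefore changes $\Psi_D$ by

$$f_D+U_{j+M}^D-U_j^D=f_DU_j^D.$$

Any other transmission increases $\Psi_D$ by an amount in $[f_D,2]$. Consequently, under every control, $\Psi_D$ is nondecreasing in time, and

$$m/6\le f_Dm/3\le\Psi_D\le m,\qquad\Psi_D\le\Psi_{D+1}.$$

Let $F_D^{\rm out}$ be the rate of transmissions from levels other than the slots $1,\dots,D$. Then

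$$\frac{\Psi_D'}{\Psi_D}\le f_D-\frac{\delta_D}6+2\omega_D,\qquad\delta_D:=\sum_{j\le D}\frac{(1-u_j)I_j}{\Psi_D},\qquad\omega_D:=\frac{F_D^{\rm out}}{\Psi_D}.\tag{8}$$

If exactly the slots $1,\dots,D$ forward, each with probability one, then $\Psi_D'=f_D\Psi_D$.

**Step 2: The reference control.** Under $\mathbf u^*$, slot $j\le D_1$ forwards with probability one while $m<X_{\max(j,D_0)}$. There are no other transmissions. By (H1),

$$J(\mathbf u^*)\le2s\sum_{j=D_0}^{D_1}\gamma_jX_j\le2s.$$

Until $m$ reaches $1/2$, the first two slots of every chain are active, so $F\ge m-\sum_{M<j\le2M}y_j$. For as long as $F\ge m/2$ has held, the proof of Lemma 1, applied along each chain, gives

$$y_j\le(2/3)^{\lceil j/M\rceil}m/M.\tag{9}$$

In that case $\sum_{M<j\le2M}y_j\le4m/9$. By continuity, $F\ge m/2$ and (9) persist until $m=1/2$.

Under $\mathbf u^*$, Step 1 gives

$$\Xi_D:=\Psi_D/f_D=m-\sum_{j\le D}(1+f_D)^{-n_j^D}y_j\in[m/3,m].$$

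We compare $\Xi_{D+1}$ with $\Xi_D$. Replacing $f_D$ by $f_{D+1}$ changes each coefficient by at most $f_{D+1}-f_D$, since $n(2/3)^{n+1}\le1$. The exponent changes only for the $h:=\lfloor D/M\rfloor$ slots that precede $D+1$ in its chain. For these slots, $n_j^D+\lceil j/M\rceil=h+1$. The new term for slot $D+1$ is nonpositive. By (9),

$$\Xi_{D+1}-\Xi_D\le\epsilon_Dm,\qquad\epsilon_D:=f_{D+1}-f_D+h(2/3)^h/M.$$

Here $\sum_D\epsilon_D=O(1)$, since each value of $h$ occurs at most $M$ times.

Put $\xi_D=\ln(\Xi_D/m)\in[-\ln3,0]$. The stage $X_{D+1}\le m<X_D$ has $\theta$-length

$$\big(L_D+\xi_D(\text{end})-\xi_D(\text{start})\big)/f_D.$$

At the passage from stage $D+1$ to stage $D$, the two boundary terms contribute

$$\frac{\xi_{D+1}}{f_{D+1}}-\frac{\xi_D}{f_D}\le6\epsilon_D+\Big(\frac1{f_D}-\frac1{f_{D+1}}\Big)\ln3.$$

These bounds sum to $O(1)$. So $m$ reaches $1/2$ by $\theta$-time $\sum_DL_D/f_D+O(1)$.

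The corresponding real time $t^*=\int d\theta/(1-m)$ exceeds the $\theta$-time by at most $2\int m\,d\theta\le4\int F\,d\theta\le2$. Take $T=t^*+1$. No infective falls below level $s$, so $A=1/2$ on $[t^*,T]$. Therefore

$$E(\mathbf u^*)\ge\tfrac12,\qquad T\le\ln(1/\Upsilon)+\sum_D\kappa_DL_D+O(1).\tag{10}$$

**Step 3: Timing a competing control.** Now consider $\mathbf u$, for which $J(\mathbf u)\le2s\rho$. Put $Y_D=4s\rho X_D/w_D^2$. By (H2),

$$\int F_D^{\rm out}\,d\theta\le w_{D+1}Y_{D+1}.$$

We also have $Y_{D_0}=32s\rho M^2$, $Y_{D_1+1}\ge\Upsilon$, and

$$\tilde L_D:=\ln(Y_D/Y_{D+1})=L_D-(\ln4)\mathbf 1\{M\text{ divides }D\}\ge L_D/2.$$

Fix a real time $t\le T$, and let $z=m(t)/6$. Every $\Psi_D$ has reached $z$ by then. Within $[0,\theta(t)]$, define the intervals

$$P_D=\{Y_{D+1}<\Psi_D<\min(Y_D,z)\},\qquad P_*=\{\Psi_{D_1}<\min(Y_{D_1+1},z)\}.$$

They are pairwise disjoint because $\Psi_D\le\Psi_{D+1}$. Since $\Psi_{D_1}\le m\le\Upsilon e^\theta$,

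$$|P_*|\ge\ln\big(\min(Y_{D_1+1},z)/\Upsilon\big).$$

Over $P_D$, the function $\ln\Psi_D$ increases by $l_D:=\ln^+(\min(Y_D,z)/Y_{D+1})$, and $\int_{P_D}\omega_D\le w_{D+1}$. With $\Delta_D=\int_{P_D}\delta_D$, inequality (8) gives

$$|P_D|\ge(1+\kappa_D)l_D+\Delta_D/6-4w_{D+1}.\tag{11}$$

Sum these lengths, using $\theta(t)\le t$ and $z<Y_{D_0}$:

$$t\ge\ln(z/\Upsilon)+\sum_D\kappa_Dl_D+\frac16\sum_D\Delta_D-4.$$

By (7), $\sum_D\kappa_D(L_D-\tilde L_D)=O(1)$ and $\sum_D\kappa_D(\tilde L_D-l_D)\le\ln(Y_{D_0}/z)$. Subtracting from (10) yields

$$T-t\le2\ln(Y_{D_0}/z)-\frac16\sum_D\Delta_D+O(1).\tag{12}$$

**Step 4: The delay caused by a shared rule.** Suppose that $z\ge Y_{D_0+1}$, and fix $D\in\mathcal D$. Then $l_D=\tilde L_D$, so (11) gives $|P_D|\ge L_D/4$. All integrals in this step are over $P_D$.

For $j\le D+1$, put

$$\bar I_j=I_j/\Psi_D,\qquad\sigma_j=(w_j-\bar I_j)^+,$$

and let $\sigma_j=0$ for $j\le0$. We first show that the shortfalls $\sigma_j$ are small unless $\Delta_D$ is large.

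The inflow to slot $j$, divided by $\Psi_D$, is at least $2w_j-\sigma_{j-M}-\delta_D$. For $j\le M$, this follows from $F\ge(1-\delta_D)\Psi_D$ and $2w_j=1/M$. For $j>M$, it follows from $u_{j-M}\bar I_{j-M}\ge\bar I_{j-M}-\delta_D$ and $w_{j-M}=2w_j$.

The outflow from slot $j$ is at most $I_j$, and $\Psi_D'/\Psi_D\le1+2\omega_D$. Hence

$$\bar I_j'\ge2w_j-\sigma_{j-M}-\delta_D-(2+2\omega_D)\bar I_j.$$

Where $\sigma_j>0$, we have $\bar I_j=w_j-\sigma_j$. Where $\sigma_j=0$, its derivative vanishes almost everywhere. Thus, almost everywhere,

$$\sigma_j'+2\sigma_j\le\sigma_{j-M}+\delta_D+2w_j\omega_D.$$

Integrating, with $0\le\sigma_j\le w_j$ and $\int\omega_D\le1/2$, gives $2\int\sigma_j\le2w_j+\int\sigma_{j-M}+\Delta_D$. By induction along each chain,

$$\int\sigma_j\le\lceil j/M\rceil w_j+\Delta_D.\tag{13}$$

Now let $u_{D+1}=u_j$ with $j\le D$, and write $w=w_{D+1}\le w_j$. Forwarding under this common rule uses the expensive slot $D+1$, while not forwarding idles slot $j$:

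$$u_jw\le\omega_D+\sigma_{D+1},\qquad(1-u_j)w\le\frac w{w_j}(\delta_D+\sigma_j).$$

Add these inequalities, integrate, and apply (13):

$$w|P_D|\le3\Delta_D+3\lceil(D+1)/M\rceil w.$$

On the other hand, $w|P_D|\ge w_DL_D/8=\Lambda/(8M)$. Summing over $\mathcal D$, we obtain

$$\sum_D\Delta_D\ge\frac{\Lambda|\mathcal D|}{24M}-2.$$

If instead $z<Y_{D_0+1}$, then $\ln(Y_{D_0}/z)\ge\tilde L_{D_0}\ge\Lambda|\mathcal D|/M$. In both cases, (12) implies

$$T-t\le3\ln(Y_{D_0}/z)-\frac{\Lambda|\mathcal D|}{144M}+O(1).$$

Solving for $z$ gives

$$A(t)\le6z\le C\rho M^2\exp\Big(-\frac{\Lambda|\mathcal D|}{432M}-\frac{T-t}3\Big).$$

Integrating over $[0,T]$ and using (10) proves the lemma. ∎

It remains to realize (H1) and (H2) by penalties.

*Proof of Theorem 2.* Take $M=s$, $K=k$ and $i(j)=B-r+1-j$. All slots are at least $s$ because $B\ge k+5s$. By (6),

$$\Lambda\ge\frac{2^{-k/s}}{16s}\ln\frac1{2\Upsilon}.$$

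If $\Lambda<1$, then $\Upsilon^{\alpha2^{-k/s}}$ is bounded below by a constant. The claim then holds, for large $C$, in any instance with $\beta T=1$ and $\mathbf u^*=0$, because $m\le\nu e^{\beta t}$. So assume $\Lambda\ge1$.

Extend $\gamma_j$ to a positive, strictly increasing sequence on $\mathbb Z$, and define

$$a_{l-1}-a_l=\gamma_{B-r-s+2-l}\qquad(1\le l\le B).$$

This penalty is strictly convex. A transmission from slot $j$ costs its sender $\gamma_j+\dots+\gamma_{j-s+1}$, and $b\le r\gamma_0$. Hence $\gamma_j\le c_j\le2s\gamma_j$, which gives (H1). Levels above $B-r$ hold no infectives, and every transmission from a level below slot $D$ costs at least $\gamma_{D+1}$. This gives (H2).

Under a $k$-class control, two of the $k+1$ slots $D_0+1,\dots,D_1+1$ share a rule. Lemma 4 with $|\mathcal D|=1$ completes the proof. ∎

*Proof of Theorem 3.* Take $M=k$ and $K=2k-1$, so that $D_1+1=4k$. By (6), $\Lambda\ge\ln(1/(2\Upsilon))/(32k)$. The case $\Lambda<1$ is handled as above.

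For $1\le h\le k$ and $1\le n\le5$, place slot $(n-1)k+h$ at level $(6h-n)s$. Make $a_{l-1}-a_l$ constant on each block of $s$ consecutive values of $l$ ending at a multiple of $s$. Choose the constant as follows:

- $\gamma_{\max(j,D_0)}$, if the block ends at a slot $j\le4k$;
- $\gamma_{4k}$, if it ends at a slot $j>4k$;
- $\gamma_{D_0}$ for all remaining values of $l$.

Then $b=r\gamma_{D_0}$, and (H1) holds. Every transmission from a slot $j>D$ costs at least $\gamma_{D+1}$. The only other transmitting levels that can hold infectives are the levels $6hs$ with $h<k$. These are entered only through transmissions from slots $j>4k$, so they at most double the count. This proves (H2).

Among the $2k$ slots $D_0+1,\dots,D_1+1$, at least $k$ share their rule with an earlier slot in this list. Lemma 4 with $|\mathcal D|=k=M$ completes the proof. ∎

## IV. Future Research

Our lower bounds use steep penalties that depend on $k$ and $\Upsilon$. They do not determine the number of classes needed for a particular penalty, such as the quadratic one in the experiments of [1]. For general decreasing penalties, we have no upper bound matching Theorem 3.

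Theorem 1 uses uniform seeding and a nonzero reception cost, and it gives up a small fraction of the throughput. It would be useful to know what happens when the seeds have an unrelated energy distribution, or when the mandated delivery probability must be met exactly. Finally, all our results concern the mean-field limit. Their counterparts for finite networks with a single source remain open.

## Appendix A: Proof of Lemma 2

The system (1) is affine in the control and has bounded trajectories. Hence the trajectories, the throughput and the priced cost are continuous under joint convergence of the initial state and weak-$*$ convergence of the control. The set of all controls and the set of controls ordered for $d$ are both weak-$*$ compact.

We may therefore add a small positive mass to every $I_i(0)$ with $i\ge s$, prove the lemma for that initial state, and pass to a subsequential limit. With this change, $I_i(t)>0$ for all $i\ge s$ and all $t$.

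Choose a control that maximizes $E$ among those whose priced cost is at most that of the given control. Pontryagin's Maximum Principle [9] provides multipliers $\lambda,\lambda_0\ge0$, not both zero, and co-states $\chi_i$ for $I_i$ and $\mu$ for $x$, all vanishing at $T$. Put $\chi_i=0$ for $i<s$, and define

$$h=\sum_jq_j\chi_j-\mu,\qquad\varphi_i=h+\chi_{i-s}-\chi_i-\lambda_0d_i.$$

The control maximizes, almost everywhere, the Hamiltonian

$$\mathcal H=\lambda A+\beta x\sum_{i\ge s}u_iI_i\varphi_i.$$

So $u_i=1$ where $\varphi_i>0$, and $u_i=0$ where $\varphi_i<0$. The co-state equations are

$$-\dot\chi_i=\lambda+\beta x\varphi_i^+\quad(i\ge s),\qquad-\dot\mu=\beta\sum_iI_i\varphi_i^+=\frac{\mathcal H-\lambda A}x.$$

The problem is autonomous, so the maximized Hamiltonian is constant. Since $\varphi_i(T)\le0$, it equals $\lambda A(T)$.

If $\lambda=0$, uniqueness for these equations forces all co-states to vanish. Then $\varphi_i<0$ and the control is zero, which is ordered. So take $\lambda=1$. From $A(T)-A(t)\le\bar q\,(x(t)-x(T))$, we get

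$$-\dot h\ge\bar q-\frac{A(T)-A(t)}{x(t)}\ge\bar q\,\frac{x(T)}{x(t)}>0.$$

Thus $h$ decreases strictly to $h(T)=0$. Let $t_i$ be the first time at which $h\le\lambda_0d_i$. These times are nondecreasing in $i$, and equal prices give equal times.

We show by upward induction that $\varphi_i\le h-\lambda_0d_i$ on $[t_i,T]$. For $i<2s$, this follows from $\chi_i\ge0$ and $\chi_{i-s}=0$.

For $i\ge2s$, the induction hypothesis and $t_{i-s}\le t_i$ give $\varphi_{i-s}\le0$ on $[t_i,T]$. On this interval, $\zeta=\chi_i-\chi_{i-s}$ satisfies

$$-\dot\zeta=\beta x\varphi_i^+,\qquad\zeta(T)=0.$$

Hence $\zeta\ge0$, and $\varphi_i=h-\lambda_0d_i-\zeta\le0$. This in turn forces $\zeta=0$, so $\varphi_i=h-\lambda_0d_i$ there. For every $i$, it follows that $\varphi_i<0$, and therefore $u_i=0$, after $t_i$.

Finally, let $i\ge2s$ and $t_i>0$. Then $\varphi_i(t_i)=0$, and

$$\dot\varphi_i=\dot h+\beta x(\varphi_i^+-\varphi_{i-s}^+)<0\qquad\text{whenever }\varphi_i\le0.$$

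If $\varphi_i$ were nonpositive at some time before $t_i$, it would be negative at $t_i$. So $\varphi_i>0$ and $u_i=1$ before $t_i$, and the control is ordered for $d$. ∎
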